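\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Limits to the Universality of $L_0$ and Other Separable Reconstruction Schemes in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine how far the universality of typical reconstruction limits extends beyond rotationally invariant matrices and beyond the $L_1$-norm. The signal has $N$ i.i.d.\ entries, non-zero with probability $\rho$, and is measured $\alpha N$ times without noise.

First, we add to a rotationally invariant matrix any signal-independent matrix of rank $o(N)$, and permit errors that vanish outside $o(N)$ coordinates. The $L_1$-reconstruction keeps its success region $\rho<\rho_1(\alpha)$ if the non-zero entries are symmetric with finite mean. The $L_0$-reconstruction succeeds for $\rho<\min\{\alpha,1/(1+a)\}$, where $a$ is the largest point mass in the law of the non-zero entries. This limit is sharp already for rank one.

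Second, for each $\alpha$ we construct a perturbation of rank $O(N/\ln N)$ for which exact $L_1$-reconstruction of symmetric signals retains the threshold $\rho_1(\alpha)$. Every other even, monotone, lower semicontinuous separable penalty loses exactness at a smaller density, for some signal with values $0,\pm u$. For $L_0$ at $\alpha=1/2$ the threshold is $0.1556$, against $0.1928$ for $L_1$ and $0.5$ before the perturbation. With rank $\varepsilon N$, the failure can be given a non-vanishing mean square error while the $L_1$ threshold moves by at most $\varepsilon$.
\end{abstract}

\section{Introduction}
Consider a vector $x^0\in\R^N$, a fraction $\rho$ of whose entries are non-zero. It is observed through $y=Fx^0$, where $F$ is a $P\times N$ matrix and $\alpha=P/N<1$. The $L_p$-reconstruction selects a solution of $Fx=y$ that minimizes $\sum_i|x_i|^p$, read as the number of non-zero entries when $p=0$. For Gaussian $F$ and typical $x^0$, the $L_1$-reconstruction works up to the Donoho--Tanner density $\rho_1(\alpha)$ \cite{DT,ALMT}, and the $L_0$-reconstruction up to $\rho=\alpha$ \cite{Baron}.

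Kabashima, Wadayama and Tanaka \cite{KWT} treated $p=0,1,2$ for rotationally invariant ensembles by the replica method. Their limits depend neither on the spectrum of $F$ nor on the law of the non-zero entries. For $p=1$ they also found that permitting asymptotically negligible errors does not move the limit. For $p=0$ they obtained $\rho=\alpha$, with a reservation about replica symmetry. They presented these findings as support for the universality observed in \cite{DTobs}. For $p=1$, that universality has since been proved for matrices with independent entries \cite{BLM,OT} and for many structured matrices, including randomly subsampled Hadamard matrices \cite{Chen}.

Less is known about other penalties. A common expectation is that a penalty closer to $L_0$, if minimized globally, can only improve on $L_1$. For the recovery of \emph{all} $k$-sparse vectors this is a theorem of Gribonval and Nielsen \cite{GN}. For Gaussian matrices it has been studied by message passing and replicas \cite{Zheng}. The closest result in the opposite direction is due to Wang, Xu and Tang \cite{WXT}. They fix the support and the signs but let the amplitudes depend on the Gaussian matrix, and find the threshold $2/3$ for $0\le p<1$ as $\alpha\to1$, against $1$ for $p=1$. They also give a matrix with a one-dimensional null space and a vector that is recovered by $L_1$ but not by $L_{1/2}$. These results do not say whether the \emph{typical} limits for $p\neq1$, with the signal drawn independently of the matrix, share the universality of $L_1$.

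We study this question by perturbing a rotationally invariant matrix in low rank. A perturbation of rank $o(N)$ leaves the limiting spectrum unchanged. We obtain three results.
\begin{itemize}
\item Under such perturbations, and up to negligible errors, $L_1$ keeps its success region for symmetric integrable signals. The region guaranteed for $L_0$ has the sharp boundary $\rho=\min\{\alpha,1/(1+a)\}$, where $a$ is the largest point mass of the non-zero entries (Theorem~\ref{t1}).
\item For each $\alpha$, a single ensemble has the exact-recovery threshold $\rho_1(\alpha)$ for $L_1$, while every other penalty in the class defined below fails earlier on some three-valued signal (Theorem~\ref{t2}).
\item At the price of rank $\varepsilon N$ and a shift of at most $\varepsilon$ in the $L_1$ threshold, this failure persists when negligible errors are permitted (Theorem~\ref{t3}).
\end{itemize}
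The results of \cite{KWT} for exactly invariant matrices are not contradicted. Ours show where their extension must stop.

Section II specifies the model. Section III develops the tools, and Section IV states and proves the results. Section V is a summary.

\section{Model definition}
The entries of $x^0$ are i.i.d.\ with law $(1-\rho)\delta_0+\rho r$, where $0<\rho<1$ and $r$ has no mass at the origin. We put
\[
a=\max_t r(\{t\}),\qquad r_u=\tfrac12(\delta_u+\delta_{-u})\quad(u>0).
\]
All matrices are jointly independent of $x^0$. We let $N\to\infty$ with $P/N\to\alpha\in(0,1)$, and ``w.h.p.'' means with probability tending to one.

Throughout, $F_0$ is \emph{rotationally invariant}: it has rank $P$, and its null space $W$ is uniformly distributed. This includes Gaussian matrices and the model of \cite{KWT}.

A \emph{penalty} is an even, lower semicontinuous function $\phi:\R\to[0,\infty)$ that is non-decreasing on $[0,\infty)$ and vanishes only at $0$. The $\phi$-reconstruction minimizes $\Phi(x)=\sum_i\phi(x_i)$ subject to $Fx=Fx^0$. Examples are $L_p$ for every $p\ge0$, the log-sum penalty, SCAD and MCP. Minimizers exist, because in each orthant the feasible set is a polytope plus a cone along which $\Phi$ does not decrease.

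We say that a reconstruction
\begin{itemize}
\item is \emph{exact} if w.h.p.\ $x^0$ is the only minimizer, and \emph{inexact} if w.h.p.\ it is not;
\item has \emph{negligible errors} if, for every $c>0$, w.h.p.\ no minimizer differs from $x^0$ by at least $c$ in at least $cN$ coordinates;
\item \emph{fails macroscopically} if, for some $c>0$, w.h.p.\ every minimizer does so.
\end{itemize}
Macroscopic failure keeps the mean square error per element above $c^3$, so it is also a failure under the criterion of \cite{KWT}. Our notion of negligible errors is weaker than theirs, since it ignores a few large errors.

For a standard Gaussian variable $\gamma$, let
\begin{equation}
\alpha_1(\rho)=\min_{\tau\ge0}\left\{\rho(1+\tau^2)+(1-\rho)\E(|\gamma|-\tau)_+^2\right\}, \label{dt}
\end{equation}
and let $\tau=\tau(\rho)>0$ be the minimizer. This is the $L_1$ limit of \cite{DT,KWT}. It increases continuously from $0$ to $1$ and exceeds $\rho$. Its inverse is $\rho_1(\alpha)$.

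\section{Analysis}
\subsection{Preliminaries}
We use two known facts. Here $g$ is a standard Gaussian vector in $\R^N$.

(F1) Fix $\varepsilon>0$. If a closed subset $T$ of the unit sphere satisfies $\E\max_{h\in T}\langle g,h\rangle\le(\sqrt\alpha-\varepsilon)\sqrt N$, then $W\cap T=\emptyset$ w.h.p., uniformly in $T$ \cite{Gordon}.

(F2) If $\alpha<\alpha_1(\rho)$, the $L_1$-reconstruction with $F_0$ is inexact \cite{ALMT}.

For a vector $x$ with support $S$, put
\[
\Psi_x(h)=\sum_{i\in S}\sgn(x_i)h_i+\|h_{S^c}\|_1 .
\]
Then $\|x+h\|_1-\|x\|_1\ge\Psi_x(h)$, with equality for small $h$. Thus $x$ is the only $L_1$ minimizer if and only if $\Psi_x>0$ on $\ker F\setminus\{0\}$. Setting entries of $x$ to zero can only increase $\Psi_x$. Hence exactness of $L_1$ at one density implies exactness at all smaller densities.

A \emph{subgradient} is a vector $w$ with $w_i=\sgn(x^0_i)$ on the support of $x^0$ and $|w_i|\le1$ elsewhere. It satisfies $\langle w,h\rangle\le\Psi_{x^0}(h)$. Following \cite{CRPW}, let $w^*$ be the subgradient nearest to $g/\tau$. By (\ref{dt}), w.h.p.\ over $x^0$,
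\begin{equation}
\E_g\|g-\tau w^*\|_2^2=(\alpha_1(\rho)+o(1))N. \label{wstar}
\end{equation}
Call $x$ \emph{$c$-sharp} if $\Psi_x(h)\ge c\|h\|_1$ for all $h\in W$. A unit vector $h$ with $\Psi_{x^0}(h)\le c\|h\|_1$ obeys
\[
\langle g,h\rangle\le\|g-\tau w^*\|_2+\tau c\sqrt N .
\]
So (F1) shows that, for $\rho<\rho_1(\alpha)$ and some $c\in(0,1]$, the vector $x^0$ is $c$-sharp w.h.p.

\begin{lemma}\label{macro}
Suppose that $r=r_u$ or that $\phi$ is the $L_0$ penalty. If, for some $c>0$, w.h.p.\ a feasible $z$ has $\Phi(z)\le\Phi(x^0)-cN$, then the reconstruction fails macroscopically.
\end{lemma}
\begin{proof}
Let $r=r_u$. Since $\phi$ is left-continuous at $u$, there is $\eta\in(0,u)$ with $\phi(u)-\phi(u-\eta)\le c/2$. A minimizer $\hat x$ must then have $|\hat x_i|<u-\eta$ on at least $cN/(2\phi(u))$ coordinates of the support. For $L_0$, a minimizer erases at least $cN$ non-zero entries, and w.h.p.\ at most $cN/2$ non-zero entries are below a sufficiently small constant in modulus.
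\end{proof}

\subsection{The cost of an extra null vector for $L_1$}
Define a seminorm and a cost by
\[
[v]=\min_{h\in v+W}\|h\|_1,\qquad \Delta_v(x)=[x+v]-\|x\|_1 .
\]

\begin{lemma}\label{cost}
Let $r$ be symmetric with finite mean, and let $\rho<\rho_1(\alpha)$. There is $c'\in(0,1]$ such that, w.h.p.\ over $F_0$,
\[
\E_{x^0}\Delta_v(x^0)\ge c'[v]-o(N)\quad\text{uniformly in }v\in\R^N .
\]
\end{lemma}
\begin{proof}
We thin a denser signal, a device also used in \cite{Chen}. Take $\rho<\rho^+<\rho_1(\alpha)$. Obtain $x=x^0$ from a signal $x^+$ of density $\rho^+$ by erasing each entry with probability $\theta=1-\rho/\rho^+$. Let $S\subset S^+$ be the supports. For some $c\in(0,1]$, w.h.p.\ over $F_0$, the conditional probability that $x^+$ is $c$-sharp is $1-o(1)$. Fix such an $F_0$. If $x^+$ is sharp, so is $x$, and $x$ is sharp if and only if $-x$ is.

Put $\omega(x)=\min_{h\in v+W}\|h_{S^c}\|_1$. For sharp $x$ and $h,h'\in v+W$,
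\begin{align*}
&\Psi_x(h)+\Psi_{-x}(h')\\
&\quad=\Psi_x(h-h')+\sum_{i\notin S}(|h_i|+|h'_i|-|h_i-h'_i|)\\
&\quad\ge c\sum_{i\notin S}(|h_i|+|h'_i|)\ge2c\,\omega(x).
\end{align*}
Thus $\Delta_v(x)+\Delta_v(-x)\ge2c\,\omega(x)$ for sharp $x$. We always have $\Delta_v(x)\ge-\|x\|_1$, and $\|x\|_1/N$ is uniformly integrable. By symmetry,
\[
\E\Delta_v(x)\ge c\,\E[\omega(x);\,x^+\text{ sharp}]-o(N).
\]

Suppose that $x^+$ is sharp. Averaging $\Psi_{x^+}(\pm h)$ shows that every $h\in W$ has $L_1$-norm at least $c\|h\|_1$ outside $S^+$. Let $h^+$ attain $\omega(x^+)$, and let $h$ attain $\omega(x)$. Then
\[
c\|h-h^+\|_1\le\omega(x)+\omega(x^+)\le2\omega(x),
\]
so $\|h^+_{S^c}\|_1\le3\omega(x)/c$. Given $x^+$, each coordinate lies in $S^c$ with probability at least $\theta$. The conditional mean of $\|h^+_{S^c}\|_1$ is therefore at least $\theta\|h^+\|_1\ge\theta[v]$. This gives the claim with $c'=c^2\theta/4$.
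\end{proof}

\subsection{The errors of $L_0$}
We first show that the errors are confined to a small subspace that is independent of the signal. The proof combines a dimension count with a leave-one-out argument of the kind used in \cite{CC}.

\begin{lemma}\label{confine}
Let $\rank(F-F_0)\le s$, where $F$ may depend on $F_0$ in any way. Let $k+s<P$ and
\[
D=\left\lfloor\frac{s(P-s)}{P-s-k}\right\rfloor .
\]
There is a random subspace $K$, independent of $x^0$, such that almost surely $\dim K\le D$ and $z-x^0\in K$ for every $z$ with $\|z\|_0\le k$ and $Fz=Fx^0$.
\end{lemma}
\begin{proof}
Draw further independent signals $x^1,x^2,\dots$, and put
\[
V_j=\operatorname{span}\{z-x^j:\ \|z\|_0\le k,\ Fz=Fx^j\}.
\]
We claim that $\dim\sum_{j\ge0}V_j\le D$ almost surely. Condition on the signals. If the claim fails, then $J=D+1>s$ of the vectors $z-x^j$ are linearly independent. They form an $N\times J$ matrix $H$ with $FH=0$, so $\rank(F_0H)\le s$.

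Fix the indices $j$ and supports of size $k$ for the vectors $z$; there are countably many choices. Then $H$ ranges over the full-rank members of an affine space of dimension $kJ$. For each such $H$, the map $G\mapsto GH$ from $\R^{P\times N}$ to $\R^{P\times J}$ is onto. Hence $\{G:\rank(GH)\le s\}$ has codimension $(P-s)(J-s)$. The union of these sets over $H$ is semialgebraic, of dimension at most
\[
PN+kJ-(P-s)(J-s)<PN,
\]
where the inequality is the definition of $J$. A Gaussian matrix almost surely avoids this union. Membership depends only on the null space, so $F_0$ avoids it too. This proves the claim.

Among $V_0,\dots,V_L$, at most $D$ can fail to lie in the sum of the others. By exchangeability,
\[
\Pr(V_0\not\subset V_1+\dots+V_L)\le D/(L+1).
\]
Let $L\to\infty$ and take $K=\sum_{j\ge1}V_j$.
\end{proof}

\begin{lemma}\label{fixed}
Let $(1+a)\rho<1$. There is $C=C(\rho,a)$ with the following property. For every fixed subspace $K$ with $\dim K\le D$ and every $\xi>0$, with probability at least $1-Ce^{-\xi/C}$, all $h\in K$ with $\|x^0+h\|_0\le\|x^0\|_0$ satisfy $\|h\|_0\le CD+\xi$.
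\end{lemma}
\begin{proof}
Write $x=x^0$. We encode $h\in K$ by a word. Scan $i=1,\dots,N$ while maintaining an affine subspace $A\ni h$, initially $A=K$.
\begin{itemize}
\item If coordinate $i$ vanishes on $A$, write nothing.
\item If it is non-constant on $A$ and $h_i\in\{0,-x_i\}$, write one of two \emph{cut} letters, according to whether $h_i=0$. Intersect $A$ with the hyperplane on which coordinate $i$ equals $h_i$.
\item Otherwise write the letter \emph{test} and keep $A$.
\end{itemize}
Each cut lowers $\dim A$, so there are at most $D$ cuts. If there are $n$ tests, then $\|h\|_0\le n+D$.

Define the score of a test as follows. If coordinate $i$ equals a constant $t\ne0$ on $A$, put $Y_i=1\{x_i=0\}-1\{x_i=-t\}$. If it is non-constant, put $Y_i=1\{x_i=0\}$. In both cases $Y_i$ is the contribution of coordinate $i$ to $\|x+h\|_0-\|x\|_0$. A cut contributes at least $-1$. So the vectors $h$ in the statement have $\sum Y_i\le D$.

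Now fix a word. The scan can be run from the word and $x$ alone: read the next letter whenever the coordinate does not vanish on $A$, and stop if the word is exhausted or asks for a cut at a constant coordinate. The subspace $A$ before step $i$ depends only on $x_1,\dots,x_{i-1}$. At a test, for $\lambda>0$,
\[
\E[e^{-\lambda Y_i}\mid x_1,\dots,x_{i-1}]\le\kappa,
\]
where $\kappa=(1-\rho)e^{-\lambda}+\rho ae^{\lambda}+\rho(1-a)$. Since $\rho a<1-\rho$, we can fix $\lambda$ with $\kappa<1$. The product of $e^{-\lambda Y_i}/\kappa$ over the tests is a supermartingale. The probability of completing $n$ tests with $\sum Y_i\le D$ is thus at most $e^{\lambda D}\kappa^n$.

Put $\theta=1-\sqrt\kappa$. Since $\binom{n+j}{j}\theta^j(1-\theta)^n\le1$, the number of words with $n$ tests is at most
\[
\sum_{j\le D}\binom{n+j}{j}2^j\le2(2/\theta)^D\kappa^{-n/2}.
\]
Summing over $n\ge n_0$ bounds the probability that some $h$ in the statement has at least $n_0$ tests by $(2/\theta)(2e^\lambda/\theta)^D\kappa^{n_0/2}$. Take $n_0$ to be $\xi$ plus a sufficiently large multiple of $D$.
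\end{proof}

\subsection{Null vectors that are constant on blocks}
Divide the first $Mm\le N$ coordinates into $M$ blocks of length $m$. Let $K$ be a subspace of vectors that are constant on each block and zero outside the blocks. It may be random, independently of $F_0$ and $x^0$. Let $\Pi$ be the orthogonal projection onto $K^\perp$, and take
\begin{equation}
F=F_0\Pi,\qquad \ker F=K\oplus(W\cap K^\perp). \label{ens}
\end{equation}
Then $\rank(F-F_0)\le N/m$, and $F$ almost surely has rank $P$ if $P+M\le N$.

Let $n_e^0,n_e^+,n_e^-$ count the zero, positive and negative entries of $x^0$ in block $e$, and put $\sigma_e=n_e^+-n_e^-$. If $h\in K$ has value $h_e$ on block $e$, then
\begin{equation}
\Psi_{x^0}(h)=\sum_e(\sigma_eh_e+n_e^0|h_e|). \label{psi}
\end{equation}

\begin{lemma}\label{block}
Let $r$ be symmetric. Let $m\ge16$ be fixed or tend to infinity, and put $\mu=\lim m^{-1/8}$. If $\alpha+\mu<\alpha_1(\rho)$, the $L_1$-reconstruction with (\ref{ens}) is inexact. It is exact if $\sqrt\alpha>\sqrt{\alpha_1(\rho)}+3\tau(\rho)\mu$ and the following hold w.h.p.:

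(A) $\Psi_{x^0}>0$ on $K\setminus\{0\}$.

(B) There are numbers $b_e$, at most $Mm^{-1/4}$ of them non-zero, such that $|b_e-\sigma_e|\le n_e^0$ for all $e$ and $\sum_eb_eh_e=0$ for all $h\in K$.
\end{lemma}
\begin{proof}
Given $K$, the space $\ker F$ has the law of $K+W'$, where $W'$ is uniform of codimension $P+\dim K\le P+N/m$. Indeed, both are sums of $K$ and a uniform subspace of $K^\perp$ of the same dimension. The first claim follows from (F2).

For the second, let $\mathcal D=\{h:\Psi_{x^0}(h)\le0\}$. By (A), it suffices that $W$ meet the polyhedral cone $\Pi\mathcal D$ only at $0$. By (B), we can change $w^*$ into a subgradient $w$ with block sums $b_e$, moving the free entries of each block all upwards or all downwards. Then $w\in K^\perp$, and
\[
\|w-w^*\|_2^2\le2\|w-w^*\|_1=2\sum_e\Big|b_e-\sum_{i\in e}w^*_i\Big| .
\]
We have $\sum_e|b_e|\le Nm^{-1/4}$ and $\E_g|\sum_{i\in e}w_i^*|\le|\sigma_e|+\sqrt m$. The sum $\sum_e|\sigma_e|$ has mean at most $Nm^{-1/2}$ and variance at most $N$, so it is at most $Nm^{-1/4}$ w.h.p. Hence
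\[
\E_g\|w-w^*\|_2^2\le6Nm^{-1/4}.
\]
For $h\in\mathcal D$ we have $\langle w,\Pi h\rangle=\langle w,h\rangle\le0$. Every unit vector $v\in\Pi\mathcal D$ therefore satisfies
\[
\langle g,v\rangle\le\|g-\tau w^*\|_2+\tau\|w-w^*\|_2 .
\]
Now apply (\ref{wstar}) and (F1).
\end{proof}

From now on, write
\[
\rho_1=\rho_1(\alpha),\qquad B=\sqrt{\rho_1(2-\rho_1)}<1 .
\]
For symmetric $r$ and $\rho\le\rho_1$, Chernoff's bound gives
\begin{equation}
\Pr\left(\begin{array}{c}\text{at least half of $\ell$ given entries}\\ \text{have their prescribed signs}\end{array}\right)\le B^\ell. \label{chern}
\end{equation}
This is the rate at which a block misleads $L_1$. The next lemma shows that every other penalty is misled exponentially more often. Given $t>0$, call a block \emph{favourable} if subtracting $t$ from all its entries lowers $\Phi$ by at least $1$.

\begin{lemma}\label{pen}
Let $\phi$ be a penalty that is not a multiple of $|\cdot|$. There are $u,t>0$, $\rho'<\rho_1$ and $\beta>B$ such that, for $r=r_u$, all $\rho\in[\rho',\rho_1]$ and all large $m$, a block is favourable with probability at least $\beta^m$.
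\end{lemma}
\begin{proof}
On the values $(0,u,-u)$, consider the law $\pi_\rho=(1-\rho,\rho/2,\rho/2)$ of an entry, and the law
\[
\nu=\left(\frac{1-\rho_1}{2-\rho_1},\ \frac12,\ \frac{\rho_1}{2(2-\rho_1)}\right).
\]
The relative entropy of $\nu$ with respect to $\pi_{\rho_1}$ is $\ln(1/B)$. We claim that
\begin{equation}
\E_\nu[\phi(X-t)-\phi(X)]<0\quad\text{for some }u,t>0. \label{drift}
\end{equation}
Put $f_j=\phi(jt)-\phi((j-1)t)-\phi(t)$, so that $f_1=0$. For $u=jt$, the expectation in (\ref{drift}) equals
\[
\frac{\rho_1f_{j+1}-(2-\rho_1)f_j}{2(2-\rho_1)} .
\]
If (\ref{drift}) is false, then $f_{j+1}\ge\Lambda f_j$ for all $j$ and $t$, where $\Lambda=(2-\rho_1)/\rho_1>1$. For $j\le n$ this gives
\[
0\le f_j\le\Lambda^{-n}f_{j+n}\le\Lambda^{-n}\phi(2nt).
\]
Summing over $j\le n$ with $t=v/n$, we obtain
\[
0\le\phi(v)-n\phi(v/n)\le n\Lambda^{-n}\phi(2v).
\]
Thus $n\phi(v/n)\to\phi(v)$ for every $v>0$. Applying this to $lv$ along multiples of a positive integer $l$ gives $\phi(lv)=l\phi(v)$. So $\phi$ is linear on the positive rationals and, being monotone, on $[0,\infty)$. This contradiction proves (\ref{drift}).

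Move $\nu$ slightly towards $\pi_{\rho_1}$. Then (\ref{drift}) persists, and by convexity the relative entropy falls strictly below $\ln(1/B)$. By continuity, the relative entropy with respect to $\pi_\rho$ is below some constant $I<\ln(1/B)$ throughout an interval $[\rho',\rho_1]$. A block has the empirical law nearest to the new $\nu$ with probability at least $e^{-mI-O(\ln m)}$. In that event $\Phi$ falls by an amount proportional to $m$. Any $\beta\in(B,e^{-I})$ will do.
\end{proof}

\section{Results}
\subsection{Arbitrary perturbations of low rank}
\begin{theorem}\label{t1}
Let $\rank(F-F_0)\le s=s_N$, where $F$ may depend on $F_0$ in any way but not on $x^0$.

(a) Let $s=o(N)$, let $r$ be symmetric with finite mean, and let $\rho<\rho_1(\alpha)$. For every $\varepsilon>0$, w.h.p.\ all $L_1$ minimizers satisfy $\|\hat x-x^0\|_1\le\varepsilon N$.

(b) Let $r$ be arbitrary and $\rho<\min\{\alpha,1/(1+a)\}$. There is $C=C(\alpha,\rho,a)$ such that, for every sequence $\xi_N\to\infty$, w.h.p.\ all $L_0$ minimizers satisfy
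\[
\|\hat x-x^0\|_0\le Cs+\xi_N .
\]
In particular, the errors are negligible if $s=o(N)$.

(c) If $\rho>\min\{\alpha,1/(1+a)\}$, the $L_0$-reconstruction fails macroscopically for the rank-one perturbation $F=F_0(I-\mathbf 1\mathbf 1^{\rm T}/N)$, where $\mathbf 1=(1,\dots,1)^{\rm T}$.
\end{theorem}
\begin{proof}
(a) Condition on matrices for which Lemma~\ref{cost} holds. The map $F_0$ sends $\ker F$ into the range of $F_0-F$. Hence $\ker F\subset W+K$ for a subspace $K$ with $\dim K\le s$. Choose a constant $R$ with $\|x^0\|_1\le RN$ w.h.p. The set
\[
\mathcal B=\{v\in K:[v]\le2RN\}
\]
has an $\varepsilon N$-net for $[\cdot]$ with $e^{O(s)}=e^{o(N)}$ points.

The function $\Delta_v(x)$ is $1$-Lipschitz in $v$ for $[\cdot]$ and $2$-Lipschitz in $x$ for $\|\cdot\|_1$. Clip the entries of $x^0$ at a constant level so high that the change has $L_1$-norm at most $\varepsilon N$, both in mean and w.h.p. For the clipped vector, McDiarmid's bounded differences inequality shows that $\Delta_v$ deviates from its mean by $\varepsilon N$ with exponentially small probability. A union bound over the net and Lemma~\ref{cost} give, w.h.p.,
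\[
\Delta_v(x^0)\ge c'[v]-8\varepsilon N\quad\text{for all }v\in\mathcal B .
\]
Let $x^0+h$ be a minimizer, with $h\in v+W$ and $v\in K$. Then $[v]\le\|h\|_1\le2RN$ and $\Delta_v(x^0)\le0$. So $[v]\le8\varepsilon N/c'$. Write $h=h_0+v'$ with $h_0\in W$ and $\|v'\|_1=[v]$. Sharpness of $x^0$ gives
\[
0\ge\|x^0+h\|_1-\|x^0\|_1\ge c\|h_0\|_1-[v].
\]
Hence $\|h\|_1\le(1+1/c)[v]$, and $\varepsilon$ was arbitrary.

(b) We may assume $s\le(\alpha-\rho)N/4$, since otherwise the bound is trivial for large $C$. Take $k=\lfloor(\alpha+\rho)N/2\rfloor$. For large $N$, Lemma~\ref{confine} applies with $D\le5s/(\alpha-\rho)$. W.h.p.\ $\|x^0\|_0\le k$, and then every minimizer has $\hat x-x^0\in K$. Condition on $K$ and apply Lemma~\ref{fixed}.

(c) If $\rho>\alpha$, some feasible vector has at most $P$ non-zero entries. If $\rho>1/(1+a)$, let $t$ be a point of mass $a$ for $r$. The feasible vector $x^0-t\mathbf 1$ has $(1-\rho a+o(1))N$ non-zero entries w.h.p., and $1-\rho a<\rho$. Lemma~\ref{macro} applies in both cases.
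\end{proof}

The linear dependence on $s$ in (b) is optimal. Setting $s$ columns of $F_0$ to zero loses about $\rho s$ entries of $x^0$.

\subsection{An ensemble on which $L_1$ is the best penalty}
In (\ref{ens}), take
\[
m=\left\lceil\frac{\ln N}{\ln(1/B)}\right\rceil,\qquad M=\lfloor N/m\rfloor,
\]
and let $K$ contain all vectors that are constant on the blocks and zero outside them. Thus $F$ is obtained by subtracting from each row of $F_0$ its mean over each block. We call this the \emph{block-centred ensemble}. It depends on $\alpha$, but not on $\rho$, $r$ or $\phi$.

The function
\begin{align*}
B_0(\rho)&=\rho/2+\sqrt{2\rho(1-\rho)}\\
&=1-\big(\sqrt{1-\rho}-\sqrt{\rho/2}\big)^2
\end{align*}
increases from $0$ to $1$ on $[0,2/3]$. The equation $B_0(\rho_0)=B$ has the solution
\begin{equation}
\rho_0=\tfrac29\big(\sqrt{1+2B}-\sqrt{1-B}\big)^2 \label{rho0}
\end{equation}
in that interval. Comparison with $B=1-(\sqrt{1-\rho_1/2}-\sqrt{\rho_1/2})^2$ shows that $\rho_0<\rho_1$.

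\begin{theorem}\label{t2}
For every $\alpha\in(0,1)$, the block-centred ensemble has the following properties.

(a) For symmetric $r$, the $L_1$-reconstruction is exact if $\rho<\rho_1$ and inexact if $\rho>\rho_1$.

(b) For $r=r_u$, the $L_0$-reconstruction is exact if $\rho<\rho_0$ and inexact if $\rho>\rho_0$. It has negligible errors if $\rho<\min\{\alpha,2/3\}$ and fails macroscopically if $\rho>\min\{\alpha,2/3\}$.

(c) For every penalty $\phi$ that is not a multiple of $|\cdot|$, there are $u>0$ and $\rho'<\rho_1$ such that the $\phi$-reconstruction is inexact for $r=r_u$ and all $\rho\in[\rho',\rho_1]$.
\end{theorem}
\begin{proof}
(a) The inequality $|\sigma_e|<n_e^0$ is equivalent to $\max(n_e^+,n_e^-)<m/2$. For $\rho<\rho_1$, by (\ref{chern}), it holds in every block except with probability $2MB^m\le2/m$. Then (\ref{psi}) gives (A), and (B) holds with all $b_e=0$. Apply Lemma~\ref{block} with $\mu=0$.

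(b) Let $\rho<\alpha$, so that $\|x^0\|_0<P$ w.h.p. For every set $T$ of fewer than $P$ coordinates, $F_0$ is almost surely injective on the span of $\Pi x^0$ and $\Pi\R^T$. So every feasible $z$ with $\|z\|_0<P$ has $z-x^0\in K$. The $L_0$-reconstruction therefore subtracts from each block one of its most frequent values. It returns only $x^0$ if and only if $n_e^0>\max(n_e^+,n_e^-)$ in every block.

For $\rho<2/3$, Cram\'er's theorem gives
\begin{equation}
\Pr(n_e^+\ge n_e^0)=B_0(\rho)^{m+o(m)}, \label{cramer}
\end{equation}
and the same holds for $\Pr(n_e^+>n_e^0)$. Indeed, $B_0(\rho)$ is the minimum over $\lambda$ of $(\rho/2)e^\lambda+(1-\rho)e^{-\lambda}+\rho/2$. The expected number of blocks with $n_e^+\ge n_e^0$ thus tends to $0$ if $\rho<\rho_0$. With the symmetric statement for $n_e^-$, this gives exactness. For $\rho>\rho_0$ that expected number tends to infinity, since the probability is non-decreasing in $\rho$. The blocks are independent, so w.h.p.\ such a block exists. It rules out exactness whether or not $\rho<\alpha$.

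Negligible errors follow from Theorem~\ref{t1}(b) with $a=1/2$. Macroscopic failure follows as in Theorem~\ref{t1}(c), by subtracting $u$ on all blocks when $\rho>2/3$.

(c) In Lemma~\ref{pen} we have $\beta>B$, so $M\beta^m\to\infty$. W.h.p.\ some block is favourable, and subtracting $t$ on it preserves $Fx^0$.
\end{proof}

\subsection{Failure with a non-vanishing error}
The proof of Theorem~\ref{t2}(c) uses a vanishing fraction of the blocks. To obtain a failure under the criterion of \cite{KWT}, we keep $m$ fixed and couple the blocks through the cycles of a graph. The counting of cycles follows the classical analysis of cycle codes \cite{DZ}.

\begin{theorem}\label{t3}
Let $\alpha\in(0,1)$, and let $\phi$ be a penalty that is not a multiple of $|\cdot|$. There are $u>0$ and $\rho'<\rho_1$ such that, for every sufficiently small $\varepsilon>0$, some ensemble (\ref{ens}) of rank $P$ with $\rank(F-F_0)\le\varepsilon N$ has both of the following properties.

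(a) For symmetric $r$, the $L_1$-reconstruction is exact if $\rho\le\rho_1-\varepsilon$ and inexact if $\rho\ge\rho_1+\varepsilon$.

(b) For $r=r_u$ and every $\rho\in[\rho',\rho_1]$, the $\phi$-reconstruction fails macroscopically.

For $L_0$, one may take any $u$ and any $\rho'\in(\rho_0,\rho_1)$.
\end{theorem}
\begin{proof}
Take $u,t,\rho',\beta$ from Lemma~\ref{pen}. For $L_0$, the conclusion of that lemma holds with $t=u$ and any $\rho'\in(\rho_0,\rho_1)$, by (\ref{cramer}) and monotonicity in $\rho$.

\emph{The graph.} Let $m$ be a large constant and $d=\lfloor1/(mB^m)\rfloor$. Let $n$ be the largest even integer with $ndm\le N$, and put $M=nd$. Draw $d$ independent uniform permutations $p_1,\dots,p_d$ of $n$ vertices. Associate the blocks with the pairs $(v,l)$, and regard $(v,l)$ as an arc from $v$ to $p_l(v)$. Paths and cycles use distinct arcs and distinct vertices, and may traverse arcs in either direction. Loops count as cycles.

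A rooted, oriented cycle of length $\ell$ is described by one of $(n)_\ell=n!/(n-\ell)!$ vertex sequences and one of $(2d)^\ell$ choices of permutations and directions. If it prescribes $\ell_l$ values of $p_l$, it occurs with probability at most $\prod_l1/(n)_{\ell_l}\le1/(n)_\ell$. The expected number of such cycles is therefore at most $(2d)^\ell$.

Delete all arcs that lie on cycles of length at most $\ln\ln N$. W.h.p.\ $o(n)$ arcs are deleted. Let $K$ consist of the block-constant vectors whose values $h_e$ vanish on the deleted arcs and form a circulation, meaning that inflow equals outflow at every vertex. For large $m$, the claims about the ranks hold.

\emph{Proof of (a).} For large $m$, the numerical conditions in Lemma~\ref{block} hold at the densities $\rho_1\pm\varepsilon$. By monotonicity in $\rho$, it remains to verify (A) and (B) at $\rho=\rho_1-\varepsilon$.

Give arc $e$ the weight $n_e^0+\sigma_e=m-2n_e^-$ when traversed forwards, and $n_e^0-\sigma_e=m-2n_e^+$ when traversed backwards. By (\ref{chern}), a given path or cycle of length $\ell$ has weight at most $0$ with probability at most $B^{m\ell}$. Since $2dB^m\le2/m$, the probability that some remaining cycle has weight at most $0$ is bounded by
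\[
\sum_{\ell>\ln\ln N}(2/m)^\ell\longrightarrow0 .
\]
A circulation is a positive combination of flows around cycles that traverse each arc in the direction given by the sign of $h_e$. The expression (\ref{psi}) is additive over this combination. This proves (A).

Let $U(v)\le0$ be the least weight of a path in the remaining graph that ends at $v$, the empty path included. All cycles have positive weight, and going back and forth along an arc costs $2n_e^0\ge0$. So $U(v)$ is also the least weight of a walk ending at $v$. For a remaining arc $e$ from $v$ to $v'$, it follows that $b_e=U(v')-U(v)$ satisfies $|b_e-\sigma_e|\le n_e^0$. Put $b_e=\sigma_e$ on the deleted arcs. Then $\sum_eb_eh_e=0$ for all $h\in K$.

To count the non-zero $b_e$, condition on the graph. At most $(2d)^\ell$ paths of length $\ell$ end at a given vertex, so one of them is negative with probability at most $(2/m)^\ell$. Fix $L$. The number of vertices that end a negative path of length at most $L$ has mean at most $3n/m$. Its variance is $O(n)$, because the degrees are bounded and vertices at distance greater than $2L$ contribute independently. The expected number of vertices that end a longer negative path is at most $2n(2/m)^{L+1}$.

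Letting $N\to\infty$ and then $L\to\infty$, we find that w.h.p.\ at most $5n/m$ vertices have $U<0$. They touch at most $10M/m$ arcs. Together with the deleted arcs, this is fewer than $Mm^{-1/4}$ for large $m$. This proves (B).

\emph{Proof of (b).} The arcs are favourable independently of one another and of the graph, with probability $q\ge\beta^m$. Since $\beta>B$, we may take $m$ so large that $qd\ge24$.

For a set $A$ of $n/2$ vertices, let $X_A$ count the favourable arcs from $A^c$ to $A$, before deletion. For each permutation, the number of all such arcs is hypergeometric. Hoeffding's comparison \cite[Theorem 4]{Hoeffding} states that the expectation of a convex function of a sample sum does not decrease when sampling without replacement is changed to sampling with replacement. Therefore
\[
\E e^{-X_A}\le\big(1-(1-e^{-1})q/2\big)^{nd/2}\le e^{-qdn/8}\le e^{-3n}.
\]
Thus $\Pr(X_A\le2n)\le e^{-n}$. W.h.p.\ $X_A>2n$ for all of the fewer than $2^n$ sets $A$.

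From the favourable arcs that were not deleted, remove directed cycles one at a time until none is left. Order the vertices so that all surviving favourable arcs point forwards, and let $A$ be the first half. No surviving favourable arc goes from $A^c$ to $A$. So at least $2n-o(n)\ge n$ arcs were removed.

The removed arcs form an arc-disjoint union of directed cycles. The vector equal to $-t$ on their blocks and to $0$ elsewhere therefore lies in $K$. Adding it to $x^0$ lowers $\Phi$ by at least $n\ge N/(2dm)$. Lemma~\ref{macro} completes the proof.
\end{proof}

\subsection{Hadamard matrices}
The mechanism of Theorem~\ref{t1}(c) also operates in one of the ensembles tested in \cite{DTobs}. We use the following result \cite[Theorem 1 and Proposition 3]{Chen}. Choose $P$ rows uniformly from an orthogonal matrix with entries $O(N^{-1/2})$. Then $L_1$ w.h.p.\ recovers a signal with independent uniform signs on a uniform support of size $k$, provided that $\lim k/N<\rho_1(\alpha)$. By monotonicity, this also covers our model with symmetric $r$.

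\begin{corollary}
Let $F$ consist of $P$ uniformly chosen rows of an $N\times N$ Hadamard matrix. Let $r=r_u$ and $0\le p<1$. If
\[
\frac1{2-2^{p-1}}<\rho<\rho_1(\alpha),
\]
then the $L_1$-reconstruction is exact and the $L_p$-reconstruction fails macroscopically.
\end{corollary}
\begin{proof}
An omitted row $h\in\{\pm1\}^N$ lies in $\ker F$. Per element, the penalty of $x^0+uh$ tends to $u^p(1-\rho+2^{p-1}\rho)$, and that of $x^0$ tends to $u^p\rho$. The former is smaller, so Lemma~\ref{macro} applies.
\end{proof}

The interval is non-empty for $\alpha$ close to $1$. For $p=0$, this happens when $\alpha>\alpha_1(2/3)\simeq0.928$.

\subsection{Consideration}
Table~\ref{tab} lists the thresholds of the block-centred ensemble for $r=r_u$. For rotationally invariant matrices, both $L_0$ rows would equal $\alpha$. On this ensemble the $L_0$ limit depends on the success criterion, and for exact recovery it lies below the $L_1$ limit at every $\alpha$.

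The reason can be seen in a single block. The $L_1$ penalty subtracts a median, which is wrong only if one sign takes half of the block. The $L_0$ penalty subtracts a mode, which is wrong as soon as one non-zero value outnumbers the zeros. The count $\rho/2>1-\rho$ also underlies the value $2/3$ in \cite{WXT}, where the amplitudes are adapted to a null vector.

\begin{table}[t]
\caption{Critical densities of the block-centred ensemble for $r=r_u$, evaluated from (\ref{dt}) and (\ref{rho0})}
\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
$\alpha$ & 0.25 & 0.5 & 0.75 & 0.9\\
\hline
$L_0$, exact & 0.0580 & 0.1556 & 0.3019 & 0.4385\\
$L_1$, exact & 0.0668 & 0.1928 & 0.4003 & 0.6104\\
$L_0$, negligible errors & 0.25 & 0.5 & 2/3 & 2/3\\
\hline
\end{tabular}
\end{table}

Three restrictions should be kept in mind. First, the results for $L_0$ need point masses. If $r$ has none, then for any matrix a unique $L_1$ minimizer $x^0$ is almost surely a sparsest solution. Its columns are linearly independent, and a sparser solution would place its non-zero part in one of finitely many proper subspaces.

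Second, the error in Theorem~\ref{t3}(b) is a small constant that depends on $\varepsilon$. For $L_0$ with $\rho<\min\{\alpha,2/3\}$ this is unavoidable, since Theorem~\ref{t1}(b) allows only $O(\varepsilon N)$ wrong entries.

Third, for $0<p<1$ we have exhibited failures but have not determined the critical relation. Non-separable penalties are not covered.

\section{Summary}
We have located limits to the universality found in \cite{KWT}. Under signal-independent perturbations of rank $o(N)$, and up to negligible errors, $L_1$ keeps its success region for symmetric integrable signals. The guarantee for $L_0$ ends at $\rho=\min\{\alpha,1/(1+a)\}$, and rank one suffices to reach this boundary.

At every compression rate there is also an ensemble with the Donoho--Tanner threshold on which each other even, monotone, lower semicontinuous separable penalty loses exactness earlier, for some three-valued signal. Among these penalties, only the multiples of $|x|$ are therefore exact wherever $L_1$ is, on every ensemble and for every signal law. For the penalties considered in \cite{GN}, this reverses the ordering that holds for worst-case signals.

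\end{document}
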